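# Minimizing the rank of the dissipation matrix by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stabilizable linear system whose cost is the integral of the squared output, the optimal cost of driving the state to zero is given by the greatest solution of the dissipation inequality. Schumacher showed in 1983 that this solution minimizes the rank of the dissipation matrix, even when the problem is singular. His proof uses regularization and a theorem on cheap control. We give a self-contained proof that needs neither: if the rank is not minimal, completing one square produces a larger solution. The same step gives the accompanying spectral factorization theorem.

## 1. Introduction

When some control directions are not penalized, a linear-quadratic problem no longer has an algebraic Riccati equation in the usual sense. Willems [1] asked whether a rank condition on a linear matrix inequality could serve instead, and Schumacher [2] proved that it can. The purpose of this note is to derive Schumacher's results from one algebraic identity.

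We first fix the setting. The system is

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0, \tag{1.1}$$

with real matrices, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Its transfer matrix is $W(s)=C(sI-A)^{-1}B+D$. Our only standing assumption is that $(A,B)$ is stabilizable, and we fix a real $G$ such that all eigenvalues of $A+BG$ have negative real part. The detectability, injectivity and surjectivity assumptions of [2] will not be needed.

A locally integrable control is *admissible* for $x_0$ if $y\in L^2(0,\infty)$ and $x(t)\to0$ as $t\to\infty$. The optimal cost is

$$V(x_0)=\inf\Big\{\int_0^\infty\|y(t)\|^2\,dt\ :\ u\text{ admissible for }x_0\Big\}. \tag{1.2}$$

A prime denotes the transpose and a star the conjugate transpose. The *dissipation matrix* of a real symmetric $K$ is

$$F(K)=\begin{pmatrix}A'K+KA+C'C&KB+C'D\\ B'K+D'C&D'D\end{pmatrix}. \tag{1.3}$$

Its Hermitian form, for real or complex vectors $x$ and $u$, is

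$$f_K(x,u)=2\operatorname{Re}\,x^*K(Ax+Bu)+\|Cx+Du\|^2. \tag{1.4}$$

We call $K$ a *solution* (of the dissipation inequality) if $F(K)\ge0$. It is classical [1] that $V(x_0)=x_0'K^+x_0$, where $K^+$ is the greatest solution. The main result of [2] is

$$\operatorname{rank}F(K^+)=\min_{F(K)\ge0}\operatorname{rank}F(K)=\operatorname{rank}W, \tag{1.5}$$

where the last rank is taken over the rational functions.

The difficult part of (1.5) is the inequality $\operatorname{rank}F(K^+)\le\operatorname{rank}W$. In [2] one passes to a system with zero optimal cost, checks that it is detectable, proves that regularized costs converge, and applies Francis's theorem on cheap control [3].

Later treatments of the singular problem use state space decompositions [4] or the canonical form of even matrix pencils [5]. Ilchmann and Reis [6] characterize zero optimal cost with the help of the Kronecker and Smith–McMillan structures. Reis and Voigt [7] treat the control problem for differential-algebraic systems, and Geerts [8] obtains rank minimality for a wider class of linear-quadratic problems. There are also more direct approaches through discrete time, due to Megretski [9] and to Opmeer and Staffans [10]. Their hypotheses require $W$ to be left invertible, which (1.5) does not.

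Our proof borrows two old ideas. One is the reflection of a right half plane zero by an elementary all-pass factor, which is standard in spectral factorization (see Youla [11] and Ephremidze [12]). In the regular case such reflections correspond to moves between the Riccati solutions classified in [1]. The other is that an extremal solution of an inequality can have no slack; Arlinskii [13] uses shorted operators to obtain Riccati equations in this way for passive discrete-time systems. What we add is to perform the reflection directly on an *arbitrary* solution $K$. If $F(K)$ has excess rank, then every point of the open right half plane behaves as a zero, and reflecting any one of them increases $K$. We have not found this proof of (1.5) in the literature. The theorems themselves are not new.

Section 2 proves the lower bound. Section 3 contains the reflection step and applies it to $K^+$. The three theorems of [2] follow in Section 4. None of the proofs relies on a result from the papers cited above.

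## 2. The rank of the transfer matrix as a lower bound

Let $K$ be a solution and let $r=\operatorname{rank}F(K)$. Choose a real matrix $(C_K\ \ D_K)$ with $r$ independent rows such that $F(K)=(C_K\ \ D_K)'(C_K\ \ D_K)$. Then

$$f_K(x,u)=\|C_Kx+D_Ku\|^2. \tag{2.1}$$

Put $W_K(s)=C_K(sI-A)^{-1}B+D_K$. We allow $r=0$, and regard a matrix with no rows as right invertible. The first lemma is the easy half of the argument in [2].

**Lemma 1.** *Every solution $K$ satisfies*

$$W_K'(-s)W_K(s)=W'(-s)W(s),\qquad \operatorname{rank}W_K=\operatorname{rank}W. \tag{2.2}$$

*Hence $\operatorname{rank}F(K)\ge\operatorname{rank}W$, and equality holds exactly when $W_K$ has a rational right inverse.*

**Proof.** Let $\omega$ be real, with $i\omega$ not an eigenvalue of $A$. For $u\in\mathbb C^m$ put $x=(i\omega I-A)^{-1}Bu$. Then $Ax+Bu=i\omega x$, so the first term of (1.4) vanishes, and (2.1) becomes $\|W(i\omega)u\|^2=\|W_K(i\omega)u\|^2$. Thus $W(i\omega)$ and $W_K(i\omega)$ have the same Gram matrix, and so the same rank, for all but finitely many $\omega$. Both functions are real rational, so (2.2) follows. The last assertion holds because $W_K$ has $r$ rows. ∎

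## 3. Maximality and right invertibility

We begin with the classical description of the optimal cost [1]. Its standard proof is included to keep the note self-contained.

**Lemma 2.** *There is a solution $K^+$ such that $V(x_0)=x_0'K^+x_0$ for all $x_0$. Every solution $K$ satisfies $K\le K^+$.*

**Proof.** The feedback $u=Gx$ gives an admissible control, whose output $Lx_0\in L^2$ is linear in $x_0$. The outputs of the controls admissible for the initial state $0$ form a linear subspace $Y$ of $L^2$, and those for $x_0$ form the coset $Lx_0+Y$. Therefore $V(x_0)=\|\Pi Lx_0\|_{L^2}^2$, where $\Pi$ is the orthogonal projection onto $Y^\perp$. This is a quadratic form in $x_0$; let $K^+$ be its symmetric matrix.

A constant control $u_0$ on $[0,h]$, followed by any control admissible for $x(h)$, is admissible for $x_0$. Hence

$$\int_0^h\|y\|^2dt+V(x(h))-V(x_0)\ge0.$$

Dividing by $h$ and letting $h\downarrow0$ gives $f_{K^+}(x_0,u_0)\ge0$. So $K^+$ is a solution.

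For any solution $K$ and any admissible control, we have $\frac{d}{dt}x'Kx+\|y\|^2=f_K(x,u)\ge0$ almost everywhere. Integrating and using $x(t)\to0$ gives $x_0'Kx_0\le\int_0^\infty\|y\|^2dt$. Taking the infimum yields $K\le K^+$. ∎

The next lemma is the central step. It concerns the system matrix of $W_K$,

$$P_K(s)=\begin{pmatrix}A-sI&B\\ C_K&D_K\end{pmatrix}. \tag{3.1}$$

**Lemma 3.** *Let $K$ be a solution. If the rows of $P_K(\lambda)$ are dependent for some $\lambda$ with $\sigma=\operatorname{Re}\lambda>0$, then there is a solution $\tilde K\ge K$ different from $K$.*

**Proof.** Let $(p^*\ \ q^*)$ be a nonzero left null vector of $P_K(\lambda)$. For real $x$ and $u$, write $\xi=p^*x$ and $w=C_Kx+D_Ku$. Then

$$p^*(Ax+Bu)=\lambda\xi-q^*w. \tag{3.2}$$

We have $p\ne0$, because the rows of $(C_K\ \ D_K)$ are independent. We also have $q\ne0$, because otherwise (3.2) with $u=Gx$ would make $\lambda$ an eigenvalue of $A+BG$. Scale the null vector so that $\|q\|=1$, and put

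$$\tilde K=K+2\sigma\operatorname{Re}(pp^*). \tag{3.3}$$

If $p=a+ib$ with $a,b$ real, then $\operatorname{Re}(pp^*)=aa'+bb'$. So $\tilde K$ is real symmetric, $\tilde K\ge K$, and $\tilde K\ne K$. By (1.4), (2.1) and (3.2), for all real $x$ and $u$,

$$\begin{aligned}
f_{\tilde K}(x,u)&=\|w\|^2+4\sigma\operatorname{Re}\big[\bar\xi\,(\lambda\xi-q^*w)\big]\\
&=\|w\|^2-4\sigma\operatorname{Re}(\bar\xi\,q^*w)+4\sigma^2|\xi|^2\\
&=\|w-2\sigma\xi q\|^2\ \ge\ 0.
\end{aligned} \tag{3.4}$$

Thus $\tilde K$ is a solution. ∎

This already proves (1.5). Take $K=K^+$ and a single real $\lambda>0$ that is not an eigenvalue of $A$. By Lemmas 2 and 3, the $n+r$ rows of $P_K(\lambda)$ are independent. Block elimination gives $\operatorname{rank}P_K(\lambda)=n+\operatorname{rank}W_K(\lambda)$. So $W_K$ has rank $r$, and Lemma 1 applies.

By using all points of the half plane, we can also locate the poles of a right inverse. As in [2], the inverse may be improper, and "pole" means finite pole.

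**Lemma 4.** *The matrix $W_{K^+}$ has a real rational right inverse with no poles in $\operatorname{Re}s>0$.*

**Proof.** Put $K=K^+$, and let $d_j\in\mathbb R[s]$ be the minors of order $n+r$ of $P_K(s)$. By Lemmas 2 and 3, they have no common zero in $\operatorname{Re}s>0$. So their greatest common divisor $d$ has no zero there. Write $d=\sum_ja_jd_j$ with $a_j\in\mathbb R[s]$.

Padding the adjugate of the $j$th square submatrix with zero rows gives a polynomial matrix $R_j$ with $P_KR_j=d_jI$. Hence $d^{-1}\sum_ja_jR_j$ is a right inverse of $P_K$ with no poles in $\operatorname{Re}s>0$. Its last $r$ columns $\binom{X}{U}$ satisfy

$$(A-sI)X+BU=0,\qquad C_KX+D_KU=I.$$

Eliminating $X$ gives $W_KU=I$. ∎

## 4. Main results

We can now state the three theorems of [2].

**Theorem 1.** *Let $(A,B)$ be stabilizable. Over all real symmetric $K$ with $F(K)\ge0$, the least value of $\operatorname{rank}F(K)$ is $\operatorname{rank}W$.*

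**Theorem 2.** *Let $(A,B)$ be stabilizable. The set of real symmetric $K$ with $F(K)\ge0$ and $\operatorname{rank}F(K)=\operatorname{rank}W$ has a greatest element. This element is the matrix $K^+$ of the optimal cost (1.2).*

**Theorem 3.** *For every real rational matrix $W$ there is a real rational matrix $\tilde W$, proper if $W$ is proper, such that*

$$\tilde W'(-s)\tilde W(s)=W'(-s)W(s)$$

*and $\tilde W$ has a real rational right inverse whose finite poles lie in $\operatorname{Re}s\le0$. (For $W=0$, the factor has no rows.)*

**Proof of Theorems 1–3.** By Lemma 1, $\operatorname{rank}F(K)\ge\operatorname{rank}W$ for every solution. By Lemmas 1 and 4, equality holds at $K^+$. By Lemma 2, $K^+$ represents the optimal cost and dominates every solution. This proves Theorems 1 and 2.

If $W$ is proper, take a controllable realization and put $\tilde W=W_{K^+}$. Theorem 3 then follows from (2.2) and Lemma 4. Otherwise, choose $k$ so that $(s+1)^{-k}W$ is proper, and multiply the factor of that matrix by $(s+1)^k$. ∎

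The fact that [2] imports from cheap control theory (Lemma 6 there) is now a consequence. If $(C\ \ D)$ has independent rows and $K^+=0$, we may choose $(C_{K^+}\ \ D_{K^+})=(C\ \ D)$. Lemma 4 then gives a right inverse of $W$ itself with no poles in $\operatorname{Re}s>0$.

To see the reflection in (3.4), note that (3.2) reads $\dot\xi=\lambda\xi-q^*w$ along trajectories. The transfer matrix from $w$ to $w-2\sigma\xi q$ is therefore the all-pass factor

$$I-qq^*+\frac{s+\bar\lambda}{s-\lambda}\,qq^*.$$

For a singular example, take $\dot x_1=x_2$, $\dot x_2=u$ and $y=(x_1,x_2)'$. Here $\operatorname{rank}W=1$, while $K=0$ gives the form $x_1^2+x_2^2$ of rank two. With $\lambda=1$, $p=(1,0)'/\sqrt2$ and $q=(1,-1)'/\sqrt2$, formula (3.3) gives $\tilde K=\operatorname{diag}(1,0)$. Its form is $(x_1+x_2)^2$, of rank one. The solutions in this example are the matrices $\operatorname{diag}(k,0)$ with $|k|\le1$, so $\tilde K=K^+$.

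## 5. Conclusions

The greatest solution of the dissipation inequality minimizes the rank because every solution of excess rank can be increased by (3.3). This one step replaces the regularization, the cheap control theorem and the detectability argument of [2] (Lemmas 5–7 there). It needs no canonical form, no passage to discrete time and no invertibility assumption on $W$. Zeros on the imaginary axis and at infinity never have to be examined.

The proof of Lemma 3 uses only the way $F(K)$ depends on $K$, so that lemma also holds for an indefinite quadratic cost. Our proof of Lemma 2 does use nonnegativity of the cost. We have not studied whether repeated application of (3.3), with suitable choices of $\lambda$ and the null vector, gives a useful method for computing $K^+$.
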